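\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\sinc}{sinc}

\title{A Computational Threshold for Learning from Implicit Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strehl, Langford and Kakade showed that a log written by changing
deterministic policies can replace randomized exploration, at a price set by
how well the average policy can be regressed. We determine how far an
efficient algorithm can lower this price when the loggers are linear rules in
$d$ features, each deployed for $L$ rounds.

The answer changes abruptly near $L=d$. Suppose an action's frequency lies in
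$[p,q]$ on every input. If $L\gg d$, its value can be estimated efficiently
with vanishing error. If $L\le d^{1-\gamma}$, the best worst-case error of an
efficient algorithm tends to exactly $(q-p)/(2(q+p))$, even from a log of
arbitrarily large polynomial length. An estimator that ignores the features
attains this error, although the log determines the value accurately.

Similar limits hold for policy selection and for the regression itself. The
lower bounds assume that learning parity with noise is subexponentially hard.
\end{abstract}

\section{The Problem}

Suppose a web site chooses between a new ad and a default ad by thresholding a
linear score of $d$ page features. It replaces the scoring rule every day and
never randomizes. It keeps a log of pages, choices and clicks, but discards the
old rules. Later, somebody asks what the click rate would be if the new ad were
always shown.

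Strehl, Langford and Kakade \cite{SLK} answer such questions by regressing the
logged action on the page and weighting each click by the inverse of the fitted
frequency. If the true frequency is at least $\tau$ and the regression has root
mean squared error $\eta$, their estimate has bias at most $\eta/\tau$ (their
Corollary 3.1). The policy they select loses at most $2\eta/\tau$ plus a
sampling term (their Theorem 3.2). These results leave open whether $\eta$ can
be made small in reasonable time, and whether another method could do without
a small $\eta$.

\subsection*{Implicit exploration by linear loggers}

We show that both answers depend on a quantity that averaging the loggers
erases: the number $L$ of events per day. Let the new ad be chosen, on every
page, on a fraction of the days between constants $p$ and $q$. Let the log have
polynomial length $T$ and cover at least $\log^2 d$ days. As $d$ grows, the
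best worst-case error in the click rate behaves as follows.

\begin{center}
\begin{tabular}{|l|l|c|}
\hline
Computation & Regime & Limiting error\\
\hline
unlimited & $T/d\to\infty$, even with $L=2$ & $0$\\
polynomial & $L/d\to\infty$ & $0$\\
polynomial & $L\le d^{1-\gamma}$ for a constant $\gamma>0$ & $(q-p)/(2(q+p))$\\
\hline
\end{tabular}
\end{center}

The first two rows follow from \cite{SLK} and standard learning theory. In the
second, each day's rule is learned from that day's events alone. The third row
is our main result, Theorem~\ref{t:main}. For example, take the threshold
$\tau=0.01$ from the experiments of \cite{SLK}. Given only that the frequency
exceeds $\tau$ everywhere, no efficient algorithm can tell a click rate of
$1\%$ from one of $99\%$.

\subsection*{Arguments that fall short}

Several known lower bounds are close to this one. To our knowledge, no earlier
result excludes an efficient and accurate evaluator for linear loggers.
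\begin{enumerate}
\item {\it The original example}. An example in \cite{SLK} shows that their
  estimator can have bias $\eta/\tau$. It has a single input, so a sample mean
  solves it.
\item {\it Statistical lower bounds}. Robins and Ritov \cite{RR} show that
  uniform consistency fails when propensities and rewards are unrestricted.
  Structure-agnostic bounds \cite{BKW,JS} quantify this in terms of the errors
  of supplied regressors. These arguments need propensities too rich to
  estimate, which averages of linear rules are not. Recent exponential lower
  bounds \cite{Jaj,Luo} rely on hidden states and long horizons. We have
  neither.
\item {\it Hardness of noisy halfspaces}. Agnostic learning of halfspaces is
  hard under several assumptions \cite{KKMS,Dan,Tie}, and mixtures of linear
  classifiers have statistical query lower bounds \cite{DKS}. This is the
  closest work. It does not give the learner a batch of noiseless labels from
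  each halfspace, as a day of logging does. It also concerns prediction, and
  hardness of predicting actions does not by itself rule out evaluators that
  model rewards \cite{DELL,KKZ}.
\item {\it Hardness of multitask learning}. Bairaktari et al.\ \cite{BBTUZ} do
  allow batches. Their lower bound is for a specially constructed concept
  class, and their result for halfspaces is an algorithm.
\end{enumerate}

\subsection*{Our Approach}

We make an unconfounded log look, to every efficient observer, like a log with
a hidden confounder. There are three steps.
\begin{enumerate}
\item The confounder is a short vector $u$ of secret parities of the input. A
  threshold of a polynomial of degree about $\sqrt n$ can compute a parity of
  $n$ bits on most inputs \cite{ABFR}, so a linear rule over monomial features
  can act on $u$. Reductions of this kind appear in \cite{KKMS,Dan}.
\item We divide the traffic into blocks with separate features and independent
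  rules. On any one day, a block receives only a bounded number of events.
\item We draw each rule so that those few events reveal nothing about the
  secret beyond noisy copies of their own values of $u$.
\end{enumerate}

Two questions account for most of the work.
\begin{enumerate}
\item How can a rule be used twice without exposing the secret? Pairs of labels
  from a common rule reveal its squared low-degree Fourier coefficients, and
  for the usual rules these sit on the secret coordinates. The blocks make such
  pairs rare, but a long log still contains many. We replace the secret by a
  random integer vector congruent to it modulo $2$, drawn from a density with
  compactly supported Fourier transform. Poisson summation then gives exact
  secrecy. Vatedka, Kashyap and Thangaraj \cite{VKT} used this device to hide
  two bits in one integer sum. We apply it to several overlapping sums at once.
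\item Why do differences between days not act as a natural experiment? A linear
  rule cannot follow a parity everywhere, and its exceptions could reveal the
  unconfounded click rate. We make the exceptions random, in a way that treats
  all values of $u$ symmetrically. This gives the exact constant in the table.
\end{enumerate}

Section~\ref{s:hide} carries out the construction. Section~\ref{s:est} applies
it to evaluation and regression, and Section~\ref{s:opt} to policy selection.

\section{Formal Problem Setup and Assumptions}

There are two actions, $0$ and $1$. An \emph{instance} consists of a
distribution $D$ over $(x,r_0,r_1)\in\{0,1\}^d\times[0,1]^2$ and $m$ linear
policies $\pi_i(x)=I(\langle v_i,x\rangle>0)$, all fixed in advance. Here $I$
is the indicator function. On day $i$, the world makes $L$ independent draws
from $D$, and each is recorded as $(x,a,r_a)$ with $a=\pi_i(x)$. The
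\emph{log} lists all $T=mL$ events, grouped by day. This is a special case of
the model of \cite{SLK}.

The frequency of action $1$ is $\pi(x)=\frac1m\sum_i\pi_i(x)$. For constants
$0<p<q\le1$, an instance is \emph{$(p,q)$-covered} if $p<\pi(x)<q$ for every
$x$ in the support of $D$. We write
\[
\Delta^*=\frac{q-p}{2(q+p)}.
\]
A policy $h$ has value $V^h=\EE[r_{h(x)}]$. The constant policies are $h_0$ and
$h_1$.

Asymptotics are in $d$, with $m$ and $L$ functions of $d$. An algorithm is
\emph{efficient} if it is a family of randomized circuits of size polynomial in
$d$. This includes all polynomial-time algorithms. Two distributions are
\emph{indistinguishable} if the acceptance probabilities of every efficient
test differ by $o(1)$. We say that \emph{days are short} if, for some constants
$\gamma\in(0,1)$ and $C\ge1$,
\[
L\le d^{1-\gamma}\qquad\text{and}\qquad T\le d^{C}.
\]

All our lower bounds assume the following hardness of learning parity with
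noise (LPN).

\begin{assumption}\label{a:lpn}
There is $\alpha\in(1/2,1)$ such that the following holds for each constant
$\rho\in(0,1/2)$. Let $s\in\{0,1\}^n$ be uniform. Circuits of size
$2^{n^\alpha}$ have advantage $o(1)$ in distinguishing uniform samples from
independent samples $(z,\langle s,z\rangle+e \bmod 2)$, where $z\in\{0,1\}^n$
is uniform and $e$ is Bernoulli$(\rho)$.
\end{assumption}

The fastest known algorithm takes time $2^{O(n/\log n)}$ \cite{BKWa}, and
assumptions of similar strength are used in cryptography \cite{YZ}. By a hybrid
argument, for circuits of size $2^{o(n^\alpha)}$ the assumption extends to
samples $(z,Sz+e \bmod 2)$, where $S$ is a uniform binary matrix with a
constant number of rows and $e$ has independent Bernoulli$(\rho)$ entries.

\subsection*{A centered estimator}

For upper bounds we use the estimator of \cite{SLK} with rewards centered at
$1/2$. Given a predictor $\hat\pi:\{0,1\}^d\to[0,1]$ and a list $\mathcal S$ of
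events, put
\[
\tilde V_{\hat\pi}(\mathcal S)=\frac12+\frac1{|\mathcal S|}
\sum_{(x,a,r)\in\mathcal S}\frac{a\,(r-1/2)}{\max\{\hat\pi(x),p\}}.
\]

\section{Theoretical Results}

The basic result is Theorem~\ref{t:sim}, which lets us treat a function of the
observed input as if it were hidden. Each lower bound then reduces to a short
calculation about a confounded log.

\subsection{Hiding a Confounder}\label{s:hide}

Assume that days are short and $d$ is large. Set
$j=\lceil2(C+1)/\gamma\rceil$. The construction has four ingredients, none
depending on $d$:
\begin{itemize}
\item a set of \emph{labels} $U=\{0,1\}^c$;
\item a click rate $\mu:U\to(0,1)$;
\item a number $\theta\in(0,1)$;
\item the law of a random set $A\subseteq U$, such that any $j$ labels lie
  together in $A$ with positive probability.
\end{itemize}

\paragraph{Inputs and rewards.}
Fix $\beta\in(1/2,\alpha)$. Put $K=\lceil n^\beta\rceil$ and $K'=(4c+4)K$,
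where $n$ is the largest integer with $(n+1)^{K'}\le d^{\gamma/2}$. Then
$\log d=\Theta(n^\beta\log n)$, and
\begin{equation}\label{e:scale}
d\le n^{4K'/\gamma},\qquad n=o(\log^2d),\qquad d^{O(1)}=2^{o(n^\alpha)}.
\end{equation}
Reserve $B=\lfloor d^{1-\gamma/2}\rfloor$ disjoint blocks of coordinates, each
indexed by the multilinear monomials of degree at most $K'$ in $n$ variables.
There are at most $(n+1)^{K'}$ such monomials, so the blocks fit. To draw an
input $x$, choose a block and a string $z\in\{0,1\}^n$ uniformly. Write the
monomials of $z$ in that block and zeros elsewhere.

The \emph{secret} is a uniform matrix $S\in\{0,1\}^{c\times n}$, and the label
of $x$ is $u=Sz$. Products with $S$ are always taken modulo $2$. Given $x$, the
reward $r_1$ is Bernoulli$(\mu(u))$ and $r_0$ is Bernoulli$(1/2)$.

\paragraph{Two band-limited functions.}
A function $f$ has \emph{bandwidth} $b$ if $\int f(y)e^{-\mathrm i\xi y}dy=0$
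for $|\xi|>b$. Translation preserves bandwidth, and bandwidths add under
multiplication. If $f$ is continuous, decays as $O(y^{-2})$ and has bandwidth
at most $3$, Poisson summation gives
\begin{equation}\label{e:poisson}
\sum_{y\in2\ZZ}f(y)=\sum_{y\in1+2\ZZ}f(y)=\frac12\int f,
\end{equation}
because the nonzero dual frequencies all exceed $3$ in absolute value.

Let $\sinc y=(\sin y)/y$, and let $\varphi$ be the probability density
proportional to $\sinc^4(y/(4j^2))$. It has bandwidth $1/j^2$. Since
$\int\sinc^4>2$, we have $2\varphi\le1/(4j^2)$. Put $R=\sqrt n\log n$ and
\[
\psi(y)=\sinc^{2g}(y/R),\qquad
\Psi(y_1,\dots,y_c)=\theta\prod_{i=1}^c\psi(y_i),
\]
where the constant integer $g\ge1$ is chosen in Lemma~\ref{l:linear}. The
bandwidth of $\psi$ is $2g/R=o(1)$.

\paragraph{Loggers.}
A \emph{cell} is a pair consisting of a day and a block. Given $S$, draw the
following three objects independently, afresh for each cell:
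\begin{itemize}
\item a copy of the set $A$;
\item a matrix $W\in\ZZ^{c\times n}$ with independent entries, where
  $\Pr[W_{il}=w]=2\varphi(w)$ for $w\in S_{il}+2\ZZ$;
\item a set $G\subseteq\ZZ^c$ containing each point $y$ independently with
  probability $\Psi(y)$.
\end{itemize}
The probabilities for $W_{il}$ sum to one by \eqref{e:poisson}. In this cell
the logger chooses
\begin{equation}\label{e:rule}
a=I(Wz\in G)\cdot I(Wz\bmod2\in A).
\end{equation}
Note that $Wz\bmod2$ is the label $u$. These draws are made before any event
occurs, so each day has a fixed deterministic policy.

We call $I(Wz\in G)$ the \emph{gate}. Our first lemma says that the gate is
open with probability about $\theta$, and that it makes the rule linear.

\begin{lemma}\label{l:linear}
Uniformly in $S$ and $z$, we have $\theta-o(1)\le\EE\Psi(Wz)\le\theta$. If $g$
is a large enough constant, then with probability $1-o(1)$ all $m$ daily
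policies are linear on the support of $D$.
\end{lemma}

\begin{proof}
The entries of $W$ are symmetric and have bounded variance, so
$\EE\|Wz\|^2=O(n)$. Since $\sinc^{2g}y\ge1-gy^2/3$, we get
$\EE\Psi(Wz)\ge\theta(1-O(n/R^2))$. This proves the first claim.

Let $Q=[-K,K]^c\cap\ZZ^c$. We have $\sum_{y\in\ZZ}\psi(y)=O(R)$ and
$\sum_{|y|>K}\psi(y)\le2K(R/K)^{2g}$. Hence
\[
\EE|G\setminus Q|=O\big(R^{c-1}K(R/K)^{2g}\big).
\]
As $\beta>1/2$, we can choose $g$ to make this at most $n^{-M}$, where
$M=4(4c+4)(C+2)/\gamma$. A union bound over $K$-element sets, followed by
\eqref{e:scale}, gives
\[
\Pr[|G\setminus Q|\ge K]\le(\EE|G\setminus Q|)^K\le n^{-MK}\le d^{-C-2}.
\]
There are at most $d^{C+1}$ cells. So with probability $1-o(1)$, every cell has
$|G\setminus Q|<K$.

Fix such a cell and let $G'=\{y\in G:y\bmod2\in A\}$. With $t$ ranging over the
integers in $[-K,K]$, define
\[
F(y)=\Bigg(\sum_{i=1}^c\prod_{t}(y_i-t)^2
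+\sum_{v\in Q\setminus G'}\ \prod_{i=1}^c\prod_{t\ne v_i}(y_i-t)^2\Bigg)
\prod_{v\in G'\setminus Q}\|y-v\|^2 .
\]
On $\ZZ^c$, the first sum vanishes exactly on $Q$. Within $Q$, the term of the
second sum indexed by $v$ is nonzero only at $v$. Thus $F$ vanishes on $G'$ and
is at least $1$ elsewhere on $\ZZ^c$. Its degree is at most
$\max\{4K+2,4cK\}+2K\le K'$.

Rule \eqref{e:rule} is therefore $I(\frac12-F(Wz)>0)$, and $\frac12-F(Wz)$ is a
linear combination of the block's features. Concatenating the coefficients
over all blocks gives the day's weight vector.
\end{proof}

Call a tuple $\bz=(z_1,\dots,z_k)$ \emph{separated} if each $z_\ell$ has a
private coordinate, where it equals $1$ and all the others equal $0$. The next
lemma is the main step. It is an exact identity, so there is no error to
accumulate over a long log.

\begin{lemma}\label{l:secret}
Let $\bz$ be separated, with $k\le j$. The joint law of the gates
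$I(Wz_1\in G),\dots,I(Wz_k\in G)$ depends on $S$ only through which of the
labels $Sz_1,\dots,Sz_k$ are equal to one another.
\end{lemma}

\begin{proof}
Subtuples of $\bz$ are separated. By inclusion--exclusion, it is therefore
enough to treat the probability that all $k$ gates are open.

Write $y_\ell=Wz_\ell$. Given $W$, this probability is the product of $\Psi$
over the \emph{distinct} points among $y_1,\dots,y_k$. Split its expectation
according to the partition $\mathcal P$ of $\{1,\dots,k\}$ that records which
$y_\ell$ coincide. By M\"obius inversion, the indicator that the partition is
exactly $\mathcal P$ is a fixed linear combination of the indicators
\[
I(y_\ell\text{ is constant on each part of }\mathcal Q),
\]
over the partitions $\mathcal Q$ equal to or coarser than $\mathcal P$. So the
probability is a linear combination, with coefficients independent of $S$, of
terms
\begin{equation}\label{e:term}
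\EE\Big[I(y_\ell\text{ has a common value }y_E\text{ on each }E\in\mathcal Q)
\prod_{E\in\mathcal Q}\Psi(y_E)^{e_E}\Big],\qquad1\le e_E\le j.
\end{equation}

If the labels are not constant on each part of $\mathcal Q$, then
\eqref{e:term} is zero, because $y_\ell\equiv Sz_\ell\pmod2$. Suppose they are
constant on each part. We show that \eqref{e:term} then has a value that does
not otherwise depend on $S$.

Apart from a power of $\theta$, the term is a product over the independent rows
of $W$. Consider one row $w$, with corresponding secret row $s$, and let $b_E$
be the common parity of $\langle s,z_\ell\rangle$ for $\ell\in E$. Number the
coordinates so that coordinate $\ell$ is private to $z_\ell$. Then
\[
\langle w,z_\ell\rangle=w_\ell+\sum_{i>k}w_iz_{\ell i}.
\]
Eliminate $w_1,\dots,w_k$ in favor of the common values $t_E$ of these sums.
The row's factor becomes
\[
2^n\sum_{\substack{t_E\in b_E+2\ZZ\\ (E\in\mathcal Q)}}\
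\sum_{\substack{w_i\in s_i+2\ZZ\\ (i>k)}}\
\prod_{i>k}\varphi(w_i)\prod_{E\in\mathcal Q}\Bigg(\psi(t_E)^{e_E}
\prod_{\ell\in E}\varphi\Big(t_E-\sum_{i>k}w_iz_{\ell i}\Big)\Bigg).
\]
View the summand as a function of any one summation variable, with the others
fixed at arbitrary real values. It is a constant times a product of between $1$
and $j+1$ translates of $\varphi$ and at most $j$ copies of $\psi$. It decays
as $O(y^{-4})$ and has bandwidth at most $(j+1)/j^2+o(1)\le3$.

The summand is nonnegative, so sums and integrals may be interchanged. We can
thus use \eqref{e:poisson} to replace the sums, one at a time, by half the
integrals over $\mathbb R$. The resulting expression involves neither $s$ nor
the $b_E$.
\end{proof}

For separated $\bz$, every label tuple $\bu\in U^k$ arises from some secret.
So Lemma~\ref{l:secret} defines a gate law $\Gamma_{\bz}(\cdot\mid\bu)$ for
every $\bu$. Moreover,
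\begin{equation}\label{e:perm}
\Gamma_{\bz}(\cdot\mid\iota(u_1),\dots,\iota(u_k))
=\Gamma_{\bz}(\cdot\mid u_1,\dots,u_k)
\quad\text{for every permutation $\iota$ of $U$.}
\end{equation}

We now define two experiments. Each outputs a log, without its labels, and a
\emph{probe} $(x_0,u_0)$ consisting of one fresh input and its label. The
\emph{real} experiment is the construction above.

In the \emph{ideal} experiment the inputs have the same law, but all $T+1$
labels are uniform and independent of each other and of the inputs. Call the
logged inputs \emph{regular} if the strings in each cell form a separated tuple
of length at most $j$. If they are not regular, output a fixed dummy log.
Otherwise, independently in each cell, draw $A$ and draw gates
$\zeta\sim\Gamma_{\bz}(\cdot\mid\bu)$. Set $a_\ell=\zeta_\ell I(u_\ell\in A)$,
and draw the rewards from the labels as before.

\begin{theorem}\label{t:sim}
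Under Assumption~\ref{a:lpn}, the real and ideal experiments are
indistinguishable.
\end{theorem}

The loggers act on exact labels, while LPN supplies only noisy ones. The proof
absorbs this noise into the randomness that each cell already has.

\begin{proof}
First, the inputs are regular with probability $1-o(1)$. Some cell receives
more than $j$ events with probability at most
\[
mB\binom{L}{j+1}B^{-j-1}\le T(L/B)^j\le d^C(2d^{-\gamma/2})^j=O(1/d).
\]
If none does, some string lacks a private coordinate with probability at most
$T(1-2^{-j})^n$, which is $o(1)$ by \eqref{e:scale}.

Consider a cell with a separated tuple $\bz$ of length $k\le j$. Let
$P_{\bz}(\bu,o)$ be the probability that its actions and observed rewards equal
$o\in\{0,1\}^{2k}$ when its labels are $\bu$. In the real experiment, given $S$
and regular inputs, the cells are independent and have these laws. The same is
true in the ideal experiment, given the labels and regular inputs.

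Second, all entries of $P_{\bz}$ are at least a constant $\kappa>0$ independent
of $d$ and $\bz$. To see this, fix a secret that produces $\bu$. Conditioning
on all of $W$ except one entry in a private column shows that
$\Pr[Wz_\ell=Wz_{\ell'}]\le1/(4j^2)$ for $\ell\ne\ell'$. By
Lemma~\ref{l:linear} and Markov's inequality,
$\Pr[\Psi(Wz_\ell)<\theta/2]=o(1)$. So with probability at least $1/2$, the
points $Wz_\ell$ are distinct and their $\Psi$ values lie in
$[\theta/2,\theta]$. Given this, each pattern of gates has probability at least
$\min\{\theta/2,1-\theta\}^j$. Independently, with constant probability, $A$
contains all $k$ labels, and then the actions equal the gates. Finally, each
pattern of rewards has at least constant probability because $0<\mu<1$.

Third, let $N$ be the $U^k\times U^k$ transition matrix that flips each bit
independently with probability $\rho$. It is doubly stochastic and tends to the
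identity as $\rho\to0$. Fix a constant $\rho>0$ so small that, for every
$k\le j$, each row of $N^{-1}-\mathrm{Id}$ has $\ell_1$ norm at most $\kappa$.
Then
\[
\tilde P_{\bz}=N^{-1}P_{\bz}
\]
has nonnegative entries and unit row sums. It satisfies
$N\tilde P_{\bz}=P_{\bz}$, and the average of its rows equals the average of
the rows of $P_{\bz}$.

The reduction receives samples $(z_t,\tilde u_t)$ for $t=0,\dots,T$. It assigns
each a uniform block to form $x_t$. If $x_1,\dots,x_T$ are regular, it draws
each cell's outcome from $\tilde P_{\bz}(\tilde\bu,\cdot)$, and otherwise it
uses the dummy log. It outputs the log and $(x_0,\tilde u_0)$.

If $\tilde u_t=Sz_t+e_t$, then given $S$ and regular inputs the cells are
independent, with laws $(N\tilde P_{\bz})(\bu,\cdot)=P_{\bz}(\bu,\cdot)$. Up to
$o(1)$ in total variation, the output is then the real experiment with noise
added to the probe label. If the $\tilde u_t$ are uniform, equality of the row
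averages shows that the output is the ideal experiment, again with noise added
to the probe label.

The reduction is efficient. By symmetry among coordinates, $\tilde P_{\bz}$
depends on $\bz$ only through how many coordinates show each of the $2^k$
possible bit patterns. So there are at most $j(n+1)^{2^j}$ matrices, each of
constant size. We build them into the circuit to $O(\log d)$ bits of precision,
which changes the output by $o(1)$ in total variation. By \eqref{e:scale} and
Assumption~\ref{a:lpn}, the two experiments with noisy probes are
indistinguishable.

It remains to remove the noise from the probe. Let $N_1$ be the matrix $N$ for
$k=1$. For any test $\Phi$, in either experiment,
\[
\EE\,\Phi(\text{log},x_0,u_0)=\sum_{v,u\in U}N_1^{-1}(v,u)\,
\EE\big[I(\tilde u_0=v)\,\Phi(\text{log},x_0,u)\big].
\]
If $\Phi$ is efficient, the right side is a fixed finite linear combination of
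acceptance probabilities of efficient tests on the noisy-probe experiment. So
it differs by $o(1)$ between the two cases.
\end{proof}

\subsection{Policy Estimation}\label{s:est}

We begin with the upper bounds, which use the argument of \cite{SLK} and
standard generalization bounds.

\begin{lemma}\label{l:upper}
On $(p,q)$-covered instances, $V^{h_1}$ can be estimated with probability
$9/10$ to within each of the following errors. In (b) and (c), $L$ is even.
\begin{enumerate}
\item[(a)] $\Delta^*+O(1/(p\sqrt T))$, in linear time and without reading the
  inputs.
\item[(b)] $O\big(\frac{d}{pL}\log(2+\frac Ld)+\frac1{p\sqrt T}\big)$, in
  polynomial time.
\item[(c)] $O(p^{-1}(d/T)^{1/4})$, with unlimited computation.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal S$ contain equally many events from each day, and let $\hat\pi$
be independent of $\mathcal S$. Averaging over days gives
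\[
\EE\tilde V_{\hat\pi}-V^{h_1}
=\EE\Big[\Big(r_1-\frac12\Big)
\Big(\frac{\pi(x)}{\max\{\hat\pi(x),p\}}-1\Big)\Big].
\]
Since $\pi\ge p$, it follows that
\begin{equation}\label{e:bias}
|\EE\tilde V_{\hat\pi}-V^{h_1}|\le
\frac12\,\EE_x\frac{|\pi(x)-\hat\pi(x)|}{\max\{\hat\pi(x),p\}}.
\end{equation}
By Hoeffding's inequality, the sampling error is
$O(1/(p\sqrt{|\mathcal S|}))$ with probability $19/20$.

For (a), take $\hat\pi\equiv(p+q)/2$. For (b) and (c), fit $\hat\pi$ on the
first half of every day and let $\mathcal S$ be the second halves.

For (b), use linear programming to find a linear rule consistent with each
first half, and let $\hat\pi$ be the average of these rules. Each rule has
expected error $O(\frac dL\log(2+\frac Ld))$ \cite{BEHW}. The same bound then
holds for $\EE|\pi-\hat\pi|$.

For (c), regress $a$ on $x$ by least squares over the convex hull of the linear
rules, which contains $\pi$. The expected empirical loss of a function $f$ is
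$\EE_x(f-\pi)^2$ plus a constant. The class has Rademacher complexity
$O(\sqrt{d/T})$. Symmetrization and contraction \cite{BM} require only that the
events be independent, and they give $\EE(\hat\pi-\pi)^2=O(\sqrt{d/T})$.

In both cases, Markov's inequality and \eqref{e:bias} finish the proof.
\end{proof}

Our main result says that part (a) cannot be improved efficiently when days are
short.

\begin{theorem}\label{t:main}
Suppose Assumption~\ref{a:lpn} holds, days are short, and $m\ge\log^2d$. Fix
$0<p<q\le1$ and $0<\Delta<\Delta^*$. There are distributions $\mathcal I_+$ and
$\mathcal I_-$ over $(p,q)$-covered instances whose logs are indistinguishable,
and such that every instance of $\mathcal I_\pm$ has
\[
V^{h_0}=\tfrac12,\qquad V^{h_1}=\tfrac12\pm\Delta.
\]
Consequently, every efficient estimator of $V^{h_1}$ errs by at least $\Delta$
with probability at least $1/2-o(1)$ on some $(p,q)$-covered instance.
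\end{theorem}

All these instances share one explicit input distribution, so knowing that
distribution does not help.

\begin{proof}
Since $\frac12+\Delta^*=\frac q{p+q}$, we can choose a dyadic rational
$\lambda$ and then a number $\theta$ with
\[
\frac12+\Delta<\lambda<\frac q{p+q},\qquad
\frac{p\lambda}{1-\lambda}<\theta<q.
\]
Take $c$ large enough to split $U$ into a set $U_+$ of size $\lambda2^c$ and a
set $U_-$ of size $(1-\lambda)2^c\ge j$. Let $A$ consist of $U_-$ together with
a uniformly random subset of $U_+$ of size $|U_-|$. Any $j$ labels lie in $A$
with positive probability. Put $\omega=\Delta/(2\lambda-1)<1/2$. For a sign
$\sigma$, define
\[
\mu_\sigma=\tfrac12+\sigma\omega\ \text{ on }U_+,\qquad
\mu_\sigma=\tfrac12-\sigma\omega\ \text{ on }U_-.
\]

We first check that the real experiment produces a valid instance with
probability $1-o(1)$. The policies are linear by Lemma~\ref{l:linear}. With
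probability $1-o(1)$ the secret has rank $c$. Then $u$ is uniform, and
$V^{h_1}=\frac12+\sigma\omega(2\lambda-1)=\frac12+\sigma\Delta$.

Given $S$ and $x$, the actions $\pi_1(x),\dots,\pi_m(x)$ are independent. By
Lemma~\ref{l:linear}, their common mean is $\theta-o(1)$ if $u\in U_-$, and
$\theta(1-\lambda)/\lambda-o(1)$ if $u\in U_+$. Both limits lie strictly
between $p$ and $q$. By Hoeffding's inequality, coverage fails at some input
with probability at most $B2^ne^{-\Omega(m)}$, which is $o(1)$ by
\eqref{e:scale}.

Let $\mathcal I_\sigma$ be the law of the instance conditioned on linearity,
full rank and coverage. The conditioning changes the experiment by $o(1)$ in
total variation.

By Theorem~\ref{t:sim}, it now suffices to show that the two ideal experiments
have the same law. Fix regular inputs, a cell, and that cell's set $A$. The
sets $A\cap U_+$ and $A\cap U_-$ have equal size. So some permutation $\iota$
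of $U$ exchanges them and fixes everything outside $A$. Apply $\iota$ to the
cell's labels. They remain uniform, their membership in $A$ is unchanged, and
by \eqref{e:perm} so is the law of the gates. Action $1$ occurs only on labels
in $A$, where $\mu_+(\iota(u))=\mu_-(u)$. Hence the cell's actions and rewards
have the same law for both signs. Given the inputs, the cells and the probe
label are independent, so the two ideal experiments coincide.

Finally, comparing an estimate with $1/2$ gives a test for $\sigma$ that is
correct whenever the error is less than $\Delta$. For one of the signs, this
test fails with probability at least $1/2-o(1)$.
\end{proof}

To compare with \cite{SLK}, take $p=\tau$ and $q=\tau+2\eta$, and give the
algorithm the predictor $\hat\pi\equiv\tau+\eta$. Its error is at most $\eta$
everywhere. The bias bound of \cite{SLK} is $\eta/\tau$, and centering lowers
it to $\eta/(2\tau)$ by \eqref{e:bias}. Theorem~\ref{t:main} rules out any
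efficient guarantee below
\[
\Delta^*=\frac{\eta}{2(\tau+\eta)}.
\]
So as $\eta/\tau\to0$, their bound can be improved by a factor of two and no
more, even with linear loggers and known day boundaries.

The regression step is hard in a stronger sense. The constant predictor $1/2$
always has mean squared error at most $1/4$. It is nearly optimal among
efficient regressors, even when the loggers almost agree with each other. Below,
an efficient regressor maps a log and an input $x$ to $\hat\pi(x)\in[0,1]$.

\begin{theorem}\label{t:reg}
Suppose Assumption~\ref{a:lpn} holds and days are short. For each
$\epsilon\in(0,1)$ there is a distribution over instances in which any two
daily policies disagree with probability at most $\epsilon$ under $D$, and on
which every efficient regressor has
\[
\EE\,(\hat\pi(x)-\pi(x))^2\ge\tfrac14-\epsilon-o(1).
\]
The expectation is over the instance, the log, the regressor's coins and a
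fresh input $x$.
\end{theorem}

\begin{proof}
Take $U=\{0,1\}$, $\mu\equiv1/2$ and $\theta=1-\epsilon/4$. Let $A=U$ with
probability $\epsilon/4$, and $A=\{0\}$ otherwise. Put $f(x)=I(u=0)$.

For fixed $S$ and $x$, a daily policy differs from $f(x)$ with probability at
most $\epsilon/4+o(1)$. Its overall disagreement with $f$ is an average over
$B$ independent cells. By Hoeffding's inequality, all $m$ disagreements are at
most $\epsilon/2$, except with probability $me^{-\Omega(B)}=o(1)$. Condition on
this event and on linearity. Then any two policies disagree with probability at
most $\epsilon$, and $\EE_x|\pi-f|\le\epsilon/2$.

In the ideal experiment, $u_0$ is a fair bit independent of the log and of
$x_0$. So $\EE(\hat\pi(x_0)-I(u_0=0))^2\ge1/4$. An efficient test can accept
with probability equal to this squared error. Theorem~\ref{t:sim} therefore
gives $\EE(\hat\pi-f)^2\ge1/4-o(1)$ in the real experiment. The claim follows
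from $(\hat\pi-\pi)^2\ge(\hat\pi-f)^2-2|\pi-f|$.
\end{proof}

\subsection{Policy Optimization}\label{s:opt}

Theorem 3.2 of \cite{SLK} competes with every policy whose actions always have
frequency above $\tau$. Its loss is $2\eta/\tau$ plus a term that vanishes as
$T$ grows. We show that the first term cannot be removed efficiently, even for
a class of two policies. Define the \emph{loss} of $\hat h$ as
$\max\{V^{h_0},V^{h_1}\}-V^{\hat h}$.

\begin{theorem}\label{t:opt}
Suppose Assumption~\ref{a:lpn} holds, days are short, and $m\ge\log^2d$. Fix
$\tau,\eta>0$ with $\tau+\eta\le1/2$, and fix $0<\Delta<\eta/(2(\tau+\eta))$.
Consider instances in which, on every input, both actions have frequency above
$\tau$ and $|\pi(x)-(\tau+\eta)|\le\eta$.
\begin{enumerate}
\item[(a)] Every efficient learner that returns $h_0$ or $h_1$ has loss
  $\Delta$ with probability at least $1/2-o(1)$ on some such instance.
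\item[(b)] Every efficient learner that returns an arbitrary policy, given as a
  circuit, has expected loss at least $\Delta/2-o(1)$ on some such instance.
\end{enumerate}
\end{theorem}

\begin{proof}
Use $\mathcal I_\pm$ from Theorem~\ref{t:main} with $p=\tau$ and
$q=\tau+2\eta\le1-\tau$. These instances have the stated properties. Choosing
the better of $h_0$ and $h_1$ identifies the sign, and the wrong choice loses
$\Delta$. This proves (a).

For (b), the expected value of the returned policy is
\[
\EE V^{\hat h}=\tfrac12+\EE\big[\hat h(x_0)(\mu_\sigma(u_0)-\tfrac12)\big].
\]
This is a fixed linear combination of the probabilities of the efficiently
testable events $\{\hat h(x_0)=1,\ u_0=u\}$, plus a constant. By
Theorem~\ref{t:sim}, we may compute it in the ideal experiment at a cost of
$o(1)$. There $u_0$ is uniform and independent of $\hat h(x_0)$, and
$\xi=\Pr[\hat h(x_0)=1]$ does not depend on $\sigma$. Hence
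$\EE V^{\hat h}=\frac12+\sigma\Delta\xi+o(1)$. Up to $o(1)$, the expected
losses for the two signs are $\Delta(1-\xi)$ and $\Delta\xi$. One of these is
at least $\Delta/2$.
\end{proof}

By part (a), no efficient method of selecting from a policy class can improve
the term $2\eta/\tau$ by more than a factor $4(1+\eta/\tau)$. On the same
instances, Lemma~\ref{l:upper}(c) finds the better policy from $O(d)$ events
when $L$ is even and computation is unlimited.

\section{Conclusion}

For linear loggers, variation across days is statistically an adequate
substitute for randomization. Under the LPN assumption, it is an efficient
substitute only when a day is nearly long enough to learn that day's rule.
Below this length, the best efficient error is $\Delta^*$. This is also the
worst-case ambiguity when selection depends on unobserved variables and is
known only to have probability between $p$ and $q$, the setting of Aronow and
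Lee \cite{AL}. Storing the old weight vectors removes the difficulty, since
$\pi$ can then be computed directly.

The lower bounds are conditional, and they use a constructed input
distribution and reward function. They do not say that typical logs are hard.
Two questions remain open: what happens when $L=d^{1-o(1)}$ and $L=O(d)$, and
which natural input distributions allow much shorter days.

\end{document}
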